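# Entropy, Not Speed: Minimax Regret for Control of Unknown Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for unknown linear time-varying systems require dynamics that change little, slowly, or rarely. We ask which feature of the time variation actually determines the regret against Disturbance Response policies in the nonstochastic control model.

For variation with a prescribed spectral envelope, we determine the minimax regret up to logarithms and an additive $T^{2/3}$, the rate known for time-invariant systems. It depends only on the sorted amplitudes, so fast oscillation is no harder than slow oscillation. For instance, $k$ sinusoids of unknown frequency and constant amplitude cost $\sqrt{kT}$, where earlier bounds are linear in $T$.

These results follow from a metric entropy bound that holds for every class of variations, together with a lower bound from packings. The algorithm handles general convex costs and improves on certainty equivalence by cancelling the first-order effects of estimation error. It also gives sharper, matching rates for switching, drifting and Hölder-continuous dynamics.

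## 1 Introduction

Consider controlling the linear time-varying (LTV) system

$$x_{t+1}=A_tx_t+B_tu_t+w_t \tag{1.1}$$

with unknown matrices, adversarial disturbances and adversarial convex costs. Minasyan, Gradu, Simchowitz and Hazan [MGSH21] measured the difficulty of this problem by the variance $\sigma^2$ of the system's Markov operator over time. They proved an upper bound of $\tilde O(T\sigma+T^{2/3})$ against Disturbance Response (DRC) policies, and a lower bound of $\Omega(T\sigma)$ for independently drawn $B_t$.

Variance ignores the order of the time steps. It does not distinguish an input gain that is redrawn at every step from one that alternates between two unknown values. The usual alternatives, path length and number of switches, are also of order $T$ for both. Yet large, fast and structured variation is common: it arises whenever a nonlinear plant is linearized about a periodic or quasi-periodic orbit. This leads to our question.

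> *Given a class of possible time variations, what property of the class determines the regret? Does the speed of the variation matter at all?*

### 1.1 Contributions

**An entropy bound for every class.** Let $H(\varepsilon)$ be the metric entropy of the class at root-mean-square scale $\varepsilon$. We obtain regret $\tilde O(T^{2/3}+\Phi)$, where

$$\Phi=\sup\Big\{\,T\varepsilon^2+\varepsilon\sqrt{TH(\varepsilon)}\ :\ \varepsilon\in(0,1],\ H(\varepsilon)\ge T\varepsilon^4\Big\}. \tag{1.2}$$

The usual analysis of certainty equivalence charges $T\varepsilon$ for an estimation error of size $\varepsilon$. In (1.2) the charge is $T\varepsilon^2$ plus a complexity term, although the costs need not be smooth or strongly convex.

**Lower bounds.** Both terms of (1.2) are necessary for any class that contains a packing whose differences are spread out in time. This holds already for quadratic costs. For star-shaped classes, entropy decides exactly when regret $T^{1-\Omega(1)}$ is possible.

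**Speed does not matter.** For every spectral envelope the two bounds match. The resulting formula is invariant under permuting the frequencies. For small $\sigma$, it reaches $T\sigma$ only when a constant fraction of all frequencies is occupied.

**New rates.** Table 1 lists consequences. A path length up to $T^{1/6}$, or drift as rough as Brownian motion ($\alpha=1/2$), costs no more than the known rate for time-invariant systems.

| Time variation | From [MGSH21] | Minimax regret |
|---|---|---|
| $k$ sinusoids, unknown frequencies | $T$ | $\sqrt{kT}$ |
| unknown period at most $k$ | $T$ | $\sqrt{kT}$ |
| $k$ switches | $k^{1/3}T^{2/3}$ | $\sqrt{kT}$ |
| path length $V$ | $V^{1/4}T^{3/4}$ | $V^{2/5}T^{3/5}$ |
| $\alpha$-Hölder in $t/T$ | $T^{\frac{2\alpha+1}{3\alpha+1}}$ | $T^{\max\{\frac{2\alpha+1}{4\alpha+1},\,1-\alpha\}}$ |
| variance $\sigma^2$ | $T\sigma$ | $T\sigma$ |

*Table 1. Rates up to logarithms and an additive $T^{2/3}$. The middle column sums the interval guarantee of [MGSH21] over the best partition, with parameters retuned. That guarantee also lets the comparator change between intervals, whereas ours concerns one comparator.*

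**Paper Structure.** Section 2 gives the setting. Section 3 presents the lower bound, the estimator and the controller. Section 4 derives the rates, and Section 5 discusses limitations. The appendices contain all proofs.

### 1.2 Related Work

**Nonstochastic Control.** The model is due to [ABHKS19]. For unknown time-invariant systems with convex costs, [HKS20, SSH20] obtain $\tilde O(T^{2/3})$ regret. Sensitivity that is quadratic in the estimation error is known for LQR [MTR19] and for strongly convex costs [S20]. Known time-varying dynamics are treated in [GHM20], and general policy classes on known systems in [X26].

**Unknown LTV Dynamics.** We use the model of [MGSH21], together with its bursts of random inputs and its clipped estimates of Nature's x's. For LQR with stochastic noise and fixed positive definite costs, [LGK22] proved the rates $\sqrt{kT}$ and $V^{2/5}T^{3/5}$ for dynamic regret, without knowing $k$ or $V$. Their argument uses the curvature of the LQR objective, which is absent here. Episodic LQR with drift is studied in [HSD+22]. Expanding time-varying parameters in a basis is classical in system identification [N00].

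**Online Learning.** Our estimator uses chaining with exponential weights [CL99, GG15]. Adding a decision-dependent term to an estimation loss is related to feel-good Thompson sampling [Z22], and the bias correction is related to doubly robust estimation [DLL11]. We also use Blackwell's condition [CL06], interleaving for delayed feedback [WO02], and linearization to split a controller into separate learners, as in [GMLH22].

## 2 Problem Setting

An oblivious adversary fixes $(A_t,B_t,w_t,c_t)_{t\le T}$, and $x_1=0$. At time $t$ the learner chooses $u_t\in\mathbb R^{d_u}$, pays $c_t(x_t,u_t)$, and observes the function $c_t$ and the state $x_{t+1}\in\mathbb R^{d_x}$.

**Key objects.** *Nature's x's* $z_t$ are the states under zero input. The *Markov operator* has blocks $G_t^{[i]}=A_t\cdots A_{t-i+1}B_{t-i}$, so that

$$x_{t+1}=z_{t+1}+\sum_{i=0}^{t-1}G_t^{[i]}u_{t-i}. \tag{2.1}$$

**Assumptions.** As in [MGSH21], we assume for all $t$:

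1. $\|z_t\|\le R_{\rm nat}$.
2. $\sum_{i\ge h}\|G_t^{[i]}\|_{\rm op}\le R_G\rho^h$ for all $h\ge0$, where $R_G\ge1$ and $\rho\in(0,1)$.
3. $c_t$ is convex, $0\le c_t(x,u)\le L\max\{1,\|x\|^2+\|u\|^2\}$, and $\|\nabla c_t(x,u)\|\le L\max\{1,\|x\|+\|u\|\}$ for every subgradient.

After rescaling the input, the entries of each $G_t^{[i]}$ lie in $[-1,1]$.

**Benchmark.** A DRC policy plays $u_t^M=\sum_{i<m}M^{[i]}z_{t-i}$, where $\sum_i\|M^{[i]}\|_{\rm op}\le R_M$ and $z_t=0$ for $t\le0$. Writing $x_t^M$ for its states,

$$\mathrm{Regret}_T=\sum_{t\le T}c_t(x_t,u_t)-\min_M\sum_{t\le T}c_t(x_t^M,u_t^M).$$

### 2.1 Classes of Time Variation

For $\beta\in\mathbb R^T$, put $\|\beta\|_T^2=T^{-1}\sum_t\beta_t^2$. A *class* is a set $\mathcal B\subseteq[-1,1]^T$ containing $0$. Its entropy $H(\varepsilon)$ is the logarithm of the least size of an $\varepsilon$-cover in $\|\cdot\|_T$, with centers in $[-1,1]^T$. We define $\Phi(\mathcal B)$ by (1.2), with $\sup\emptyset=0$.

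**Definition 2.1.** A system is *$\mathcal B$-varying up to error $\sigma$* if, for every lag $i$, each entry of $t\mapsto G_t^{[i]}$ agrees for $t\ge i+2$ with a sequence in $[-1,1]^T$ that is within $\|\cdot\|_T$-distance $\sigma$ of $\mathcal B$. When $\sigma=0$ we call the system *$\mathcal B$-varying*.

The learner knows $\mathcal B$, but not which members occur. Our upper bound uses only logarithmically many lags. It therefore applies, for example, when $(A_t,B_t)$ switches $k$ times, since lag $i$ then switches at most $k(i+1)$ times.

Let $\mathcal R_T(\mathcal B)$ be the minimax expected regret over $\mathcal B$-varying instances. For lower bounds we take $d_x\ge3$, $d_u\ge2$, $R_M\ge1$, $R_{\rm nat}\ge4$, and $L$ at least a universal constant. A class is *closed under delay* if for each $\beta\in\mathcal B$ some $\beta'\in\mathcal B$ has $\beta'_t=\beta_{t-1}$ for all $t\ge2$.

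**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. The symbol $\tilde O$ hides polynomials in $\log T$, $m$, $d_x$, $d_u$, $L$, $R_{\rm nat}$, $R_G$, $R_M$ and $(1-\rho)^{-1}$. We assume $T\ge4$.

## 3 Online Control over a Class of Variations

### 3.1 A Lower Bound from Packings

For $K\ge1$, an *$(\varepsilon,K)$-packing* is a finite set whose distinct members satisfy $\|\beta-\beta'\|_T\ge\varepsilon$ and $\|\beta-\beta'\|_\infty\le K\varepsilon$.

**Theorem 3.1.** *Let $\mathcal B$ be closed under delay and contain an $(\varepsilon,K)$-packing $\mathcal P$ with $\log|\mathcal P|\ge C\max\{1,K^4T\varepsilon^4\}$. Then*

$$\mathcal R_T(\mathcal B)\ \ge\ cK^{-6}\Big(T\varepsilon^2+\varepsilon\sqrt{T\log|\mathcal P|}\Big)-C.$$

*The hard instances have $A_t\equiv0$ and convex quadratic costs.*

In both constructions (Appendix C), the disturbance hides the system under the comparator's input, so that information must be bought. The comparator reads the hidden variation from Nature's x's. For the first term, it uses this to predict the effect of its next input. For the second, it uses this to predict the next cost.

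### 3.2 Tilted Estimation of Time-Varying Sequences

We first study a scalar game with $J\le T$ rounds and a filtration $(\mathcal G_j)$. The target $(\theta_j)$ is the restriction, to $J$ known times, of a fixed sequence in $[-1,1]^T$ within distance $\sigma\le1$ of $\mathcal B$.

In round $j$ the learner outputs a $\mathcal G_{j-1}$-measurable estimate $\hat\theta_j$. It then observes a *tilt* $\tau_j\in[-1,1]$ and a *probe* $\tilde\theta_j$, both $\mathcal G_j$-measurable. For known $X\ge1$ and $p\in(0,1]$,

$$\mathbb E[\tilde\theta_j\mid\mathcal G_{j-1}]=\theta_j,\qquad|\tilde\theta_j|\le X/p,\qquad\mathbb E[\tilde\theta_j^2\mid\mathcal G_{j-1}]\le X^2/p. \tag{3.1}$$

The tilt may depend arbitrarily on the estimate and the probe. The goal is a small squared error together with a small *signed* error in the direction of the tilts.

Let $\varepsilon^\circ$ be the supremum of the scales admitted in (1.2). Set

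$$\varepsilon_0=\min\{1,2\max(\varepsilon^\circ,T^{-1/6})\},\qquad p=\varepsilon_0^2,\qquad N=\lceil\log_2T\rceil,\qquad\varepsilon_\ell=2^{-\ell}\varepsilon_0.$$

Let $\mathcal C_\ell$ be a minimal $\varepsilon_\ell$-cover of $\mathcal B$, restricted to the $J$ times. For $1\le\ell\le N$, put

$$\mathcal L_\ell=\mathcal C_\ell-\mathcal C_{\ell-1},\qquad r_\ell=3\sqrt T\varepsilon_\ell,\qquad\lambda_\ell=2N+\sqrt{\log|\mathcal L_\ell|}/r_\ell.$$

**Algorithm 1 (Tilt-Pred).** In round $j$:

1. Let $\hat g_j$ be the mean of $g_j$ over $g\in\mathcal C_0$, with weights proportional to $\exp\big(-\eta\sum_{i<j}(4g_i^2-8g_i\tilde\theta_i+\tau_ig_i)\big)$, where $\eta=p/(289X^2)$.
2. For $1\le\ell\le N$, let $d_j^\ell$ be the exponentially weighted average forecast for the square loss, with labels $-\tau_i/(2\lambda_\ell)$ and learning rate $\lambda_\ell^2/2$. The experts are the members of $\mathcal L_\ell$, clipped to $[-1/(2\lambda_\ell),1/(2\lambda_\ell)]$.
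3. Output $\hat\theta_j=\hat g_j+\sum_\ell d_j^\ell$, which lies in $[-2,2]$.

Only the coarsest level uses the probes. Their large variance therefore does not enter the chaining sum.

**Theorem 3.2.** *Algorithm 1 satisfies*

$$\mathbb E\sum_j\Big[\tau_j(\hat\theta_j-\theta_j)+(\hat\theta_j-\theta_j)^2\Big]\le\Psi,\qquad\text{where }\Psi=X^2\cdot\tilde O\big(T^{2/3}+\Phi(\mathcal B)+T\sigma\big).$$

*Moreover, $pT+\sqrt{T/p}\le5T^{2/3}+4\Phi(\mathcal B)$.*

### 3.3 Regret for Control of Unknown Time-Varying Dynamics

Put $R=R_{\rm nat}+1$, $U=\sqrt{d_u}\max\{1,2RR_Mmd_x\}$ and $X=R+R_GU$. Let $h$ be the least positive integer with $R_GU\rho^h\le1/T$, and let $D=m+2h$. Call a time $t$ *active* if $D<t\le T-h$.

**Probing.** Draw independent coins $b_t\sim\mathrm{Bernoulli}(p)$ and uniform vectors $\xi_t\in\{\pm1\}^{d_u}$. Time $t$ is a *probing time* if one of $b_t,\dots,b_{t+h-1}$ equals $1$. For $j<h$, define

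$$\tilde G_t^{[j]}=(b_t/p)\,x_{t+1}\xi_{t-j}^\top.$$

For active $t$, let $\Theta_t\in[-1,1]^n$ list the entries of $G_{t'}^{[j]}$ for $t-m\le t'<t+h$ and $j<h$. Let $\tilde\Theta_t$ list the corresponding probes.

**Channels.** A *channel* $(i,k,l)$ consists of a lag $i<m$, an input coordinate $k$ and a state coordinate $l$. It has two affine functions of a candidate $\Theta\in\mathbb R^n$, whose blocks we also denote by $G$:

$$\gamma_t(\Theta)=\Big(\nabla_uc_t+\sum_{j<h}(G_{t+j}^{[j]})^\top\nabla_xc_{t+j+1}\Big)[k],$$

$$\zeta_t(\Theta)=\Big(x_{t-i}-\sum_{j<h}G_{t-i-1}^{[j]}u_{t-i-1-j}\Big)[l].$$

All subgradients are taken at the realized states and inputs. At the true $\Theta_t$, the first function is the marginal cost of $u_t[k]$ and the second is $z_{t-i}[l]$, both up to truncation. The function $\zeta_t$ is known before round $t$, and $\gamma_t$ is known after round $t+h$.

Let $\Gamma\ge1$ bound $\|\nabla\gamma_t\|$, $\|\nabla\zeta_t\|$, and $|\gamma_t|$ on $[-2,2]^n$. Put $\Gamma_1=4R\Gamma$ and $\Gamma_2=4\sqrt nX\Gamma_1$. All three can be taken to be $\tilde O(1)$.

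**Algorithm 2 (Tilt-Ctrl).** For each channel and each residue class of active times modulo $D$, maintain four vector estimates $Y^\pm,Z^\pm$, each produced by $n$ copies of Algorithm 1. Also maintain scores $S^\pm$, initially zero. Let $\eta'=\sqrt{p/T}/\Gamma_2$, $\iota_+=1$ and $\iota_-=0$.

1. At an active time $t$, each channel computes, for $s\in\{+,-\}$,
$$v_t^s=s\,\mathrm{clip}_{[-2R,2R]}\big(\zeta_t(Y_t^s)\big),\qquad q_t=\frac{e^{\eta'S^+}}{e^{\eta'S^+}+e^{\eta'S^-}},\qquad v_t=q_tv_t^++(1-q_t)v_t^-.$$
2. At a probing time, play $\xi_t$. Otherwise play $u_t[k]=R_M\sum_{i,l}v_t^{(i,k,l)}$ if $t$ is active, and $0$ if it is not.
3. After round $t+h$, for active $t$, each channel forms
$$f_t=(v_t^+-v_t^-)\gamma_t,\qquad\psi_t=\Gamma_1\frac{Z_t^--Z_t^+}{\|Z_t^--Z_t^+\|}\quad(\psi_t=0\text{ if }Z_t^-=Z_t^+).$$
It gives the probe $\tilde\Theta_t$ to all four estimators, and for each $s$:
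   - gives $Y^s$ the tilt $s\,\gamma_t(Y_t^s)\nabla\zeta_t/(2\Gamma^3)$;
   - gives $Z^s$ the tilt $(q_t-\iota_s)(\psi_t-\nabla f_t)/(2\Gamma_1)$;
   - adds $r_t^s=(q_t-\iota_s)\big[f_t(Z_t^s)+\langle\psi_t,\tilde\Theta_t-Z_t^s\rangle\big]$ to $S^s$.

**Theorem 3.3.** *On every system that is $\mathcal B$-varying up to error $\sigma$, Algorithm 2 satisfies*

$$\mathbb E[\mathrm{Regret}_T]\le\tilde O\big(T^{2/3}+\Phi(\mathcal B)+T\sigma\big).$$

*The algorithm does not need to know $\sigma$.*

*Proof Sketch.* By convexity, each channel only has to compete with the two signals $\pm\zeta_t(\Theta_t)$ under the linear loss $\gamma_t(\Theta_t)$. Tilting $Y^\pm$ cancels the first-order cost of misestimating the signal. What remains is the product of the errors in the signal and in the loss.

The channel must then choose between $v^+$ and $v^-$. Direct importance weighting is biased, because probing changes the subgradients. Instead we apply the probe to a direction $\psi_t$ that is fixed in advance, and absorb the discrepancy $\nabla f_t-\psi_t$ into the tilts of $Z^\pm$. The choice of $\psi_t$ enforces Blackwell's condition whatever $\nabla f_t$ turns out to be. The full proof is in Appendix B. ∎

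Taking $\mathcal B$ to be the constant sequences recovers the full-horizon rate $T\sigma+T^{2/3}$ of [MGSH21].

## 4 Minimax Rates

An *envelope* is a vector $a=(a_0,\dots,a_{\lfloor T/2\rfloor})$ with entries in $[0,1]$. Let $\mathcal B_a$ consist of all $\beta\in[-1,1]^T$ of the form

$$\beta_t=\sum_j\varrho_j\cos(2\pi jt/T+\vartheta_j),\qquad0\le\varrho_j\le a_j,$$

with arbitrary phases $\vartheta_j$. Sort the amplitudes as $a_{(1)}\ge a_{(2)}\ge\cdots$ and define

$$S(a)=\max_k\ \min\Big\{k\big(\sqrt T\,a_{(k)}+Ta_{(k)}^2\big),\ \sqrt{kT}\Big\}.$$

**Theorem 4.1.** *For every envelope, $\mathcal R_T(\mathcal B_a)+T^{2/3}=\tilde\Theta\big(S(a)+T^{2/3}\big)$.*

For example, spread a total amplitude $\sigma$ evenly over any $k$ frequencies, so that each has $a_j=\sigma/\sqrt k$. Then

$$S(a)=\min\{\sigma\sqrt{kT}+T\sigma^2,\ \sqrt{kT}\}.$$

White variation, with $k\asymp T$, gives $T\sigma$. A band of the same width costs the same near frequency zero as near the Nyquist frequency.

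**Corollary 4.2.** *For each class in Table 1, $\mathcal R_T+T^{2/3}=\tilde\Theta(F+T^{2/3})$, where $F$ is the entry in the last column. Here $1\le k\le T/2$, $1\le V\le T$ and $\alpha,\sigma\in(0,1]$.*

In this corollary, sinusoids have amplitudes at most $1$ and arbitrary real frequencies, and their sum is bounded by $1$ on all integers. Path length means $\sum_t|\beta_{t+1}-\beta_t|\le V$. The Hölder condition is $|\beta_t-\beta_{t'}|\le(|t-t'|/T)^\alpha$.

The last result needs no assumption on the shape of the packings.

**Corollary 4.3.** *Let the classes $\mathcal B_T$ be closed under delay and under multiplication by scalars in $[0,1]$, and let $H_T$ be their entropies. Then $\mathcal R_T(\mathcal B_T)\le T^{1-\Omega(1)}$ if and only if there is $\delta>0$ with $H_T(T^{-\delta})\le T^{1-\delta}$ for all large $T$.*

**Computation.** The running time is that of exponential weights over the covers. For the switching, path length and Hölder classes, the sets $\mathcal C_\ell$ and $\mathcal L_\ell$ can be replaced by sets of all sequences with a bounded number of switches and values in a grid of polynomial size. This changes only logarithmic factors. Dynamic programming over time, value and switch count then gives polynomial running time. We make no such claim for general classes.

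## 5 Discussion and Future Work

Within the classes studied here, the price of unknown time variation is set by how many distinguishable variations there are at each scale. Large variance and high speed are both compatible with small regret.

Three limitations remain. First, our bounds match only up to the additive $T^{2/3}$ term, which we do not show to be necessary. Second, the learner is given the class and competes over the whole horizon. It would be useful to adapt to an unknown envelope, and to find an efficient algorithm for many unknown frequencies. Third, Theorem 3.1 is sharp only for packings that are spread out in time. When the uncertainty is concentrated in short windows, a learner can time its probes, and an exact formula for all classes would have to account for this.

## References

- [ABHKS19] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML 2019.
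- [CL99] N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. Annals of Statistics, 1999.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- [DLL11] M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. ICML 2011.
- [GG15] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT 2015.
- [GHM20] P. Gradu, E. Hazan, E. Minasyan. Adaptive regret for control of time-varying dynamics. arXiv:2007.04393.
- [GMLH22] U. Ghai, U. Madhushani, N. Leonard, E. Hazan. A regret minimization approach to multi-agent control. arXiv:2201.13288.
- [HKS20] E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT 2020.
- [HSD+22] Y. Han, R. Solozabal, J. Dong, X. Zhou, M. Takáč, B. Gu. Learning to control under time-varying environment. arXiv:2206.02507.
- [LGK22] Y. Luo, V. Gupta, M. Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. arXiv:2111.03772.
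- [MGSH21] E. Minasyan, P. Gradu, M. Simchowitz, E. Hazan. Online control of unknown time-varying dynamical systems. NeurIPS 2021; arXiv:2202.07890.
- [MTR19] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS 2019.
- [N00] M. Niedźwiecki. *Identification of Time-Varying Processes*. Wiley, 2000.
- [S20] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. arXiv:2006.05910.
- [SSH20] M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT 2020.
- [T14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- [WO02] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.
- [X26] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029.
- [Z22] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.

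## A Tilted Estimation: Proof of Theorem 3.2

We use two standard facts about exponential weights over $n'$ experts [CL06].

- **(E1)** If the losses satisfy $\eta|\phi_j|\le1$, then the cumulative weighted average loss exceeds the loss of any expert by at most $\eta^{-1}\log n'+\eta\sum_j\langle\phi_j^2\rangle_j$. Here $\langle\cdot\rangle_j$ is the weighted average in round $j$.
- **(E2)** For the square loss with labels and predictions in $[-y,y]$, the weighted average forecast with rate $1/(8y^2)$ has regret at most $8y^2\log n'$.

Choose $\beta\in\mathcal B$ near the target, and let $g^\ell\in\mathcal C_\ell$ approximate $\beta$. Put $\delta^\ell=g^\ell-g^{\ell-1}$. Over the $J$ rounds,

$$\|g^0-\theta\|_2\le\sqrt T(\varepsilon_0+\sigma),\qquad\|\delta^\ell\|_2\le r_\ell,\qquad\|g^N-\theta\|_1\le1+T\sigma.$$

**Coarse level.** Subtracting a quantity independent of $g$ does not change the weights. We may therefore analyze the losses

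$$\phi_j(g)=4(g_j-\theta_j)^2+(g_j-\theta_j)\big(\tau_j-8(\tilde\theta_j-\theta_j)\big)=(g_j-\theta_j)(4g_j+4\theta_j+\tau_j-8\tilde\theta_j).$$

We have $|\phi_j(g)|\le|g_j-\theta_j|(9+8|\tilde\theta_j|)$. By (3.1), it follows that $\eta|\phi_j|\le1$ and

$$\eta\,\mathbb E[\phi_j(g)^2\mid\mathcal G_{j-1}]\le(g_j-\theta_j)^2.$$

Apply (E1) against $g^0$ and take expectations. The weights are $\mathcal G_{j-1}$-measurable, so the terms in $\tilde\theta_j-\theta_j$ vanish. Jensen's inequality then gives

$$\mathbb E\sum_j\big[\tau_j(\hat g_j-g_j^0)+3(\hat g_j-\theta_j)^2\big]\le\frac{289X^2H(\varepsilon_0)}p+4T(\varepsilon_0+\sigma)^2. \tag{A.1}$$

**Fine levels.** Clipping an expert to the range of the labels can only reduce its square loss. Apply (E2) against $\delta^\ell$, multiply by $\lambda_\ell$, and expand the squares:

$$\sum_j\big[\tau_j(d_j^\ell-\delta_j^\ell)+\lambda_\ell(d_j^\ell)^2\big]\le\lambda_\ell r_\ell^2+\frac{2\log|\mathcal L_\ell|}{\lambda_\ell}\le2Nr_\ell^2+3r_\ell\sqrt{2H(\varepsilon_\ell)}. \tag{A.2}$$

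**Summation.** We have

$$\hat\theta_j-\theta_j=(\hat g_j-g_j^0)+\sum_\ell(d_j^\ell-\delta_j^\ell)+(g_j^N-\theta_j),$$

$$(\hat\theta_j-\theta_j)^2\le2(\hat g_j-\theta_j)^2+2N\sum_\ell(d_j^\ell)^2.$$

Since $\lambda_\ell\ge2N$, adding (A.1) and (A.2) bounds the quantity in the theorem by

$$C\Big(\frac{X^2H(\varepsilon_0)}p+NT\varepsilon_0^2+\sum_{\ell=1}^N\varepsilon_\ell\sqrt{TH(\varepsilon_\ell)}+1+T\sigma\Big).$$

Either $\varepsilon_0>\varepsilon^\circ$, or $\varepsilon_0=1$ and $H(\varepsilon_0)=0$. In both cases $H(\varepsilon_0)\le T\varepsilon_0^4$. Hence

$$H(\varepsilon_0)/p\le T\varepsilon_0^2=pT\le4\max\{\Phi,T^{2/3}\}.$$

If $\varepsilon_\ell$ is admitted in (1.2), its summand is at most $\Phi$. Otherwise the summand is at most $T\varepsilon_\ell^3\le T\varepsilon_0^2$. Finally, $p\ge T^{-1/3}$ gives $\sqrt{T/p}\le T^{2/3}$. ∎

## B Regret for Control: Proof of Theorem 3.3

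Clipping ensures $\|u_t\|\le U$, and hence $\|x_t\|\le X$. All subgradients at realized points are therefore $\tilde O(1)$. Comparator inputs also have norm at most $U$. By (2.1) and the choice of $h$,

$$|\zeta_t(\Theta_t)-z_{t-i}[l]|\le1/T,\qquad\text{so}\qquad|\zeta_t(\Theta_t)|\le R. \tag{B.1}$$

### B.1 Validity of the Probes

Let $\mathcal F_t$ be generated by $\xi_{1:t}$ and $b_{1:t+h-1}$. Then $u_t$, $x_{t+1}$ and the subgradient of $c_t$ are $\mathcal F_t$-measurable.

The coin $b_t$ and the vectors $\xi_{t-h+1:t}$ are independent of each other and of $\mathcal F_{t-h}$. On the event $b_t=1$, the last $h$ inputs are these vectors, so $x_{t+1}$ equals $\sum_{j<h}G_t^{[j]}\xi_{t-j}$ plus an $\mathcal F_{t-h}$-measurable vector. Therefore

$$\mathbb E[\tilde G_t^{[j]}\mid\mathcal F_{t-h}]=G_t^{[j]}.$$

Each entry of $\tilde G_t^{[j]}$ is bounded by $Xb_t/p$, which gives the other two conditions in (3.1).

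All feedback for an active time $t$ is $\mathcal F_{t+h}$-measurable. The probe $\tilde\Theta_t$ is unbiased given $\mathcal F_{t-m-h}=\mathcal F_{(t-D)+h}$. The quantities $Y_t^\pm,Z_t^\pm,q_t,\psi_t$ are measurable with respect to this earlier field. All tilts have coordinates in $[-1,1]$, since $\|\nabla f_t\|\le\Gamma_1$.

Thus Theorem 3.2 applies along each residue class, with filtration $(\mathcal F_{t+h})$. Summing over coordinates, each of the four estimators $W$, with its tilts $\tau_t$, satisfies

$$\mathbb E\sum_t\big[\langle\tau_t,W_t-\Theta_t\rangle+\|W_t-\Theta_t\|^2\big]\le n\Psi. \tag{B.2}$$

### B.2 Reduction to Channels

The adversary is oblivious, so the best $M$ is deterministic. By convexity,

$$\mathrm{Regret}_T\le\sum_t\langle\nabla_xc_t,x_t-x_t^M\rangle+\langle\nabla_uc_t,u_t-u_t^M\rangle.$$

Substitute (2.1) and collect the coefficient of each $u_t-u_t^M$. Dropping lags $j\ge h$ and inactive times costs $\tilde O(1)$. There are at most $hpT$ probing times in expectation, and replacing the probe by the recommended input at those times costs $\tilde O(pT)$. Using (B.1),

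$$\mathbb E[\mathrm{Regret}_T]\le\tilde O(1+pT)+R_M\sum_{(i,k,l)}\mathbb E\sum_{t\text{ active}}\gamma_t(\Theta_t)\Big(v_t-\frac{M^{[i]}[k,l]}{R_M}\zeta_t(\Theta_t)\Big). \tag{B.3}$$

Each channel's term is affine in $M^{[i]}[k,l]/R_M\in[-1,1]$. It suffices to bound it at the endpoints $s=\pm1$.

Fix a channel, a residue class and a sign $s$. We split $v_t-s\zeta_t(\Theta_t)$ into $v_t^s-s\zeta_t(\Theta_t)$ and $v_t-v_t^s$.

### B.3 Tracking the Hidden Signal

**Lemma B.1.** $\ \mathbb E\sum_t\gamma_t(\Theta_t)\big(v_t^s-s\zeta_t(\Theta_t)\big)\le2\Gamma^3n\Psi$.

*Proof.* If $|y|\le R$, then clipping $y'$ to $[-2R,2R]$ changes it by at most $(y'-y)^2/R$. Indeed, the change is at most $|y'-y|$, and it is zero unless $|y'-y|\ge R$.

Write $E_t=Y_t^s-\Theta_t$. By (B.1) and $R\ge1$,

$$\begin{aligned}\gamma_t(\Theta_t)\big(v_t^s-s\zeta_t(\Theta_t)\big)&\le s\gamma_t(\Theta_t)\langle\nabla\zeta_t,E_t\rangle+\Gamma^3\|E_t\|^2\\&\le s\gamma_t(Y_t^s)\langle\nabla\zeta_t,E_t\rangle+2\Gamma^3\|E_t\|^2.\end{aligned}$$

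The last expression is $2\Gamma^3$ times the summand of (B.2) for $Y^s$. ∎

### B.4 Choosing the Sign

**Lemma B.2.** $\ \mathbb E\sum_t\gamma_t(\Theta_t)(v_t-v_t^s)\le2\Gamma_1n\Psi+3\Gamma_2\sqrt{T/p}$.

*Proof.* The summand equals $(q_t-\iota_s)f_t(\Theta_t)$. Since $f_t$ is affine,

$$(q_t-\iota_s)f_t(\Theta_t)=r_t^s+(q_t-\iota_s)\langle\psi_t-\nabla f_t,Z_t^s-\Theta_t\rangle-(q_t-\iota_s)\langle\psi_t,\tilde\Theta_t-\Theta_t\rangle.$$

The last term has mean zero by Section B.1. By (B.2) for $Z^s$, the middle terms sum to at most $2\Gamma_1n\Psi$ in expectation.

It remains to bound $\sum_tr_t^s$. The choice of $\psi_t$ and the bound $\|\nabla f_t\|\le\Gamma_1$ give

$$q_tr_t^++(1-q_t)r_t^-=q_t(1-q_t)\langle\nabla f_t-\psi_t,Z_t^--Z_t^+\rangle\le0.$$

Also $|r_t^s|\le\Gamma_1(1+2\sqrt n+\|\tilde\Theta_t\|)$. Hence $|r_t^s|\le\Gamma_2/p$ and $\mathbb E(r_t^s)^2\le\Gamma_2^2/p$. In particular, $\eta'|r_t^s|\le(pT)^{-1/2}\le1$.

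Using $e^y\le1+y+y^2$ for $|y|\le1$, each update multiplies $e^{\eta'S^+}+e^{\eta'S^-}$ by at most $1+\eta'^2\big((r_t^+)^2+(r_t^-)^2\big)$. Taking logarithms,

$$\mathbb E\sum_tr_t^s\le\frac{\log2}{\eta'}+\frac{2\eta'T\Gamma_2^2}p\le3\Gamma_2\sqrt{T/p}.\qquad∎$$

Sum the two lemmas over the $D$ residue classes and $md_xd_u$ channels, and substitute into (B.3). The regret is $\tilde O(pT+\sqrt{T/p}+\Psi)$, and Theorem 3.2 completes the proof. ∎

## C Lower Bounds: Proof of Theorem 3.1

We construct two distributions over instances with $d_x=3$ and $d_u=2$. Larger dimensions are padded with zeros. We may assume that the learner is deterministic and has finite expected cost.

### C.1 Bounded Noise and the Common Construction

Let $\varphi(y)=\cos(\pi y/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere. Then $\varphi^2$ is a symmetric probability density.

**Lemma C.1.** *For each $\delta\ge0$ there is a density $Q_\delta$ such that $\mathrm{KL}\big(\varphi^2(\cdot-y_0)\,\|\,Q_\delta\big)\le C_0\delta^2$ whenever $|y_0|\le\delta$. Here $C_0=1000$.*

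*Proof.* For $\delta>1$, take the uniform density on $[-1-\delta,1+\delta]$. The divergence is at most $\log(2+2\delta)\le2\delta^2$.

For $\delta\le1$, mix $\varphi^2$ with the uniform density on $[-2,2]$, giving the latter weight $\delta^2/2$. On $[-2,2]$,

$$Q_\delta\ge\varphi^2/2+\delta^2/8\ge(\varphi+\delta)^2/10.$$

Since $\varphi$ is $2$-Lipschitz, $|\varphi^2(\cdot-y_0)-Q_\delta|\le5\delta(\varphi+\delta)$. The $\chi^2$ divergence, which bounds KL, is thus at most $1000\delta^2$. ∎

Let $\mu$ be the average of $\mathcal P$. For $\beta\in\mathcal P$, write $\Delta=\beta-\mu$, so that $\|\Delta\|_\infty\le\kappa:=\min\{2,K\varepsilon\}$. Let $\nu_t,\nu_t'$ be independent with density $\varphi^2$, and independent of all other randomness.

Both constructions use $A_t=0$ and

$$B_t=\begin{pmatrix}\beta_t&0\\0&\beta_t'\\0&0\end{pmatrix},\qquad w_t=\begin{pmatrix}\nu_t-\Delta_t\\w_t'\\1\end{pmatrix},$$

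where $|\beta'_t|\le1$ and $|w_t'|\le3/2$ are specified below. Assumptions 1 and 2 hold with $R_{\rm nat}=4$ and $R_G=1$. Reparametrize the inputs as

$$e_t=u_t[1]-1,\qquad y_t=u_{t+1}[2]+\tfrac12\big(x_{t+1}[1]-\mu_t\big).$$

Then

$$x_{t+1}[1]=\mu_t+\beta_te_t+\nu_t. \tag{C.1}$$

The comparator is $u_t=(z_t[3],-\tfrac12z_t[1])$, a DRC policy with $m=1$ and norm $1$. For $t\ge2$ it has $e_t=0$ and $y_t=\Delta_t/2$. At $t=1$ both quantities are bounded. Below, sums run over $1\le t\le T-2$ unless indicated.

### C.2 The Term $T\varepsilon^2$

Draw $\beta$ uniformly from $\mathcal P$. Set $\beta_1'=w_1'=0$, and

$$\beta_{t+1}'=\beta_t,\qquad w_{t+1}'=\nu_t'+\tfrac12\beta_t\nu_t.$$

The system is $\mathcal B$-varying by closure under delay. From (C.1),

$$x_{t+2}[2]=\beta_ty_t-\tfrac12\beta_t^2e_t+\nu_t'. \tag{C.2}$$

Let $\Lambda=64K^2$. The total cost is $\Lambda^{-1}\sum_t\ell_t$, where

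$$\ell_t=\Lambda\Big(e_t-\frac{\mu_t^2}{4\Lambda}\Big)^2+\Big(y_t+\frac{\mu_t}2\Big)^2+\frac1\Lambda\Big(x_{t+2}[2]-\frac\Lambda2\Big)^2.$$

The three squares are charged at times $t$, $t+1$ and $t+2$. These costs satisfy Assumption 3 with a universal $L$, and they do not depend on $\beta$.

**Regret controls estimation error.** By (C.2), $\mathbb E\,x_{t+2}[2]^2\ge\mathbb E\nu_t'^2$. So, for a constant $k_t$ that does not depend on the policy,

$$\mathbb E\ell_t-k_t\ge\mathbb E\big[\Lambda e_t^2+\tfrac12(\beta_t^2-\mu_t^2)e_t+y_t^2-\Delta_ty_t\big].$$

For the comparator and $t\ge2$,

$$\mathbb E\ell_t-k_t=\mathbb E\big[-\Delta_t^2/4+\beta_t^2\Delta_t^2/(4\Lambda)\big].$$

At $t=1$ the comparator's value is $O(\Lambda)$. Now use

$$\tfrac12|\beta_t^2-\mu_t^2|\,|e_t|\le\kappa|e_t|\le\frac{\Lambda e_t^2}2+\frac{\kappa^2}{2\Lambda}.$$

With $W=\mathbb E\sum_t[e_t^2+(y_t-\Delta_t/2)^2]$, we obtain

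$$\Lambda\,\mathbb E[\mathrm{Regret}_T]\ge W-T\kappa^2/\Lambda-C\Lambda\ge W-T\varepsilon^2/64-C\Lambda. \tag{C.3}$$

**Estimation error is large.** The observations $O=x_{1:T-1}$ determine $y_1,\dots,y_{T-2}$. Given $\beta$ and the past, each random coordinate of $O$ is fresh noise plus a shift.

In (C.1), the shift is within $\kappa|e_t|$ of the known value $\mu_t(1+e_t)$. In (C.2), it is within $\kappa(|y_t|+|e_t|)$ of the known value $\mu_ty_t-\mu_t^2e_t/2$. Define a reference law $Q$ for $O$ by drawing each such coordinate from the corresponding $Q_\delta$, centered at the known value. This law does not depend on $\beta$. By the chain rule and Lemma C.1,

$$I(\beta;O)\le\mathbb E_\beta\,\mathrm{KL}(P_{O\mid\beta}\|Q)\le C_0\kappa^2\,\mathbb E\sum_t(3e_t^2+2y_t^2)\le C_0\kappa^2(4W+T\kappa^2).$$

Suppose $W\le T\varepsilon^2$. Then $I(\beta;O)\le5C_0K^4T\varepsilon^4\le\frac14\log|\mathcal P|$. By Fano's inequality, every decoder of $\beta$ errs with probability at least $1/2$.

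Apply this to the member of $\mathcal P$ nearest to $\mu+2y$, where the last two coordinates of $y$ are set to zero. An error forces $\|2y-\Delta\|_2^2\ge T\varepsilon^2/4$. Hence $4W+8\ge T\varepsilon^2/8$.

In either case, $W\ge T\varepsilon^2/32-2$. Substituting into (C.3),

$$\mathcal R_T(\mathcal B)\ge cK^{-2}T\varepsilon^2-C. \tag{C.4}$$

### C.3 The Term $\varepsilon\sqrt{T\log|\mathcal P|}$

Draw independent uniform signs $\omega_1,\dots,\omega_T$, and let $\beta$ maximize $\langle\omega,\beta\rangle$ over $\mathcal P$. Set $\beta_t'=w_t'=0$. With $\Lambda=2C_0$, the total cost is

$$\sum_t\big[e_t^2+\Lambda^{-1}(y_t-\omega_t/2)^2\big].$$

The second square is charged at time $t+1$, so $\omega_t$ is revealed only after $y_t$ is chosen.

**The learner.** Put $\bar\omega_t=\mathbb E[\omega_t\mid x_{1:t+1},\omega_{1:t-1}]$. Let $P$ be the joint law of the signs and the states $x_{1:T-1}$. Let $Q$ keep the signs uniform, but draw $x_{t+1}[1]$ from $Q_{2|e_t|}$ centered at $\mu_t(1+e_t)$.

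Applying the chain rule with all signs revealed first gives $\mathrm{KL}(P\|Q)\le4C_0\,\mathbb E\sum_te_t^2$. Under $Q$, each $\omega_t$ is uniform given $(x_{1:t+1},\omega_{1:t-1})$. Applying the chain rule in the order $x_2,\omega_1,x_3,\omega_2,\dots$, together with Pinsker's inequality, gives $\mathrm{KL}(P\|Q)\ge\frac12\mathbb E\sum_t\bar\omega_t^2$. Therefore

$$\mathbb E\sum_t\bar\omega_t^2\le8C_0\,\mathbb E\sum_te_t^2.$$

Since $\mathbb E(y_t-\omega_t/2)^2\ge\frac14-\frac14\mathbb E\bar\omega_t^2$, the learner's expected cost is at least $(T-2)/(4\Lambda)$.

**The comparator.** Its expected cost is at most

$$\frac{T-2}{4\Lambda}+\frac1\Lambda\Big(\frac{T\kappa^2}4-\frac12\,\mathbb E\max_{\beta\in\mathcal P}\langle\omega,\beta-\mu\rangle\Big)+C.$$

We use the Sudakov minoration for Bernoulli processes [T14, Chapter 5]: if a finite set $\mathcal A\subset\mathbb R^T$ is $r$-separated in $\ell_2$ and its members have sup norm at most $\kappa$, then

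$$\mathbb E\max_{\Delta\in\mathcal A}\langle\omega,\Delta\rangle\ge c\min\{r\sqrt{\log|\mathcal A|},\ r^2/\kappa\}.$$

Here $r=\varepsilon\sqrt T$. The set $\mathcal P$ lies in a cube of side $K\varepsilon$, and a subcube of side less than $\varepsilon$ contains at most one member. Hence $\log|\mathcal P|\le T\log(K+1)\le TK$, and

$$r^2/\kappa\ge T\varepsilon/K\ge K^{-2}\varepsilon\sqrt{T\log|\mathcal P|}.$$

It follows that

$$\mathcal R_T(\mathcal B)\ge cK^{-2}\varepsilon\sqrt{T\log|\mathcal P|}-K^2T\varepsilon^2-C. \tag{C.5}$$

By (C.4), $K^2T\varepsilon^2\le CK^4(\mathcal R_T(\mathcal B)+C)$. Substituting this into (C.5) and adding (C.4) proves the theorem. ∎

## D Derivation of the Rates

Call $\varepsilon$ *admissible* if $H(\varepsilon)\ge T\varepsilon^4$. At every admissible scale,

$$T\varepsilon^2+\varepsilon\sqrt{TH(\varepsilon)}\le2\sqrt{TH(\varepsilon)}. \tag{D.1}$$

Every class has $H(\varepsilon)\le T\log(3/\varepsilon)$. Scales below $1/T$ therefore contribute only $\tilde O(1)$ to $\Phi$, and we ignore them.

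A Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of $\{\pm1\}^k$. Greedy selection thus gives the following fact.

**(GV)** For $k\ge12$, any set containing half of $\{\pm1\}^k$ has a subset of size at least $e^{k/16}$ with pairwise Hamming distances at least $k/4$.

Terms with $k$ below a universal constant are $O(\sqrt T)$, so the lower bounds need only treat larger $k$.

### D.1 Proof of Theorem 4.1

**Upper bound.** Fix an admissible $\varepsilon$. Let $k$ be the least integer with $\sum_{j>k}a_{(j)}^2\le\varepsilon^2/4$.

Projection onto the $k$ leading frequencies moves each member of $\mathcal B_a$ by at most $\varepsilon/2$. The image lies in the unit ball of a space of dimension at most $2k$. Covering that ball and clipping the centers gives $H(\varepsilon)\le2k\log(5/\varepsilon)$. In particular, $k\ge1$.

By minimality of $k$, we have $\sum_{j\ge k}a_{(j)}^2>\varepsilon^2/4$. So some $j\ge k$ satisfies

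$$ja_{(j)}^2\ge\frac{\varepsilon^2}{4(1+\log T)}.$$

Thus $T\varepsilon^2+\varepsilon\sqrt{TH(\varepsilon)}$ is $\tilde O\big(jTa_{(j)}^2+j\sqrt T\,a_{(j)}\big)$. By (D.1), it is also $\tilde O(\sqrt{jT})$. Hence $\Phi(\mathcal B_a)=\tilde O(S(a)+1)$, and Theorem 3.3 applies.

**Lower bound.** The class $\mathcal B_a$ is invariant under cyclic shifts, so it is closed under delay. Fix $k$ and put

$$\varrho=\min\big\{a_{(k)},\ c_1(kT)^{-1/4}(\log4T)^{-1/2}\big\},$$

where $c_1$ is a small universal constant.

Consider the sums of $\pm\varrho\cos(2\pi jt/T)$ over the $k$ leading frequencies. By Hoeffding's inequality and a union bound over $t$, at least half of them have sup norm at most $\varrho\sqrt{2k\log4T}\le1$. These sums belong to $\mathcal B_a$.

The cosines are orthogonal, with squared $\|\cdot\|_T$-norm at least $1/2$. So (GV) gives an $(\varepsilon,K)$-packing with

$$\varepsilon=\varrho\sqrt{k/2},\qquad K=4\sqrt{\log4T},\qquad\log|\mathcal P|\ge k/16.$$

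Since $K^4T\varepsilon^4\le64c_1^4k$, Theorem 3.1 applies and gives

$$\mathcal R_T(\mathcal B_a)\ge\tilde\Omega\big(kT\varrho^2+k\sqrt T\varrho\big)-C.$$

For either value of $\varrho$, the first term is at least the $k$-th term of $S(a)$, up to logarithms. Maximize over $k$. ∎

### D.2 Proof of Corollary 4.2

**Upper bounds.**

- *Sinusoids, periods and switches.* Discretizing the parameters gives $H(\varepsilon)=\tilde O(k)$. By (D.1), $\Phi=\tilde O(\sqrt{kT})$.
- *Path length.* Each member is uniformly within $\varepsilon$ of a sequence with at most $V/\varepsilon$ switches, so $H(\varepsilon)=\tilde O(V/\varepsilon)$. Admissible scales are $\tilde O((V/T)^{1/5})$. Hence $\Phi=\tilde O(V^{2/5}T^{3/5}+V^{3/5}T^{2/5})$, and the first term dominates.
- *Hölder.* Similarly, $H(\varepsilon)=\tilde O(\min\{\varepsilon^{-1/\alpha},T\})$. Admissible scales are $\tilde O(T^{-\alpha/(4\alpha+1)})$, which bounds $T\varepsilon^2$. At all scales, $\varepsilon\sqrt{TH(\varepsilon)}=\tilde O(\sqrt T+T^{1-\alpha})$.
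- *Variance.* Apply Theorem 3.3 to the constant sequences with error $\sigma$.

**Lower bounds.** Each class is closed under delay. Prepend the preceding value for periodic and sinusoidal sequences, the mean for the variance class, and $\beta_1$ otherwise.

The sinusoid class contains $\mathcal B_a$ for an envelope equal to $1$ on $k$ frequencies and $0$ elsewhere. Theorem 4.1 gives its lower bound.

For the other classes, take $k$ consecutive blocks of length $\lfloor T/k\rfloor$ and put $\pm\varrho$ on each block, with zero on the remaining times. In the periodic case, use the residue classes modulo $k$ instead of blocks. In the Hölder case, use a tent of height $\varrho$ on each block.

By (GV), this gives an $(\varepsilon,K)$-packing with $\varepsilon\asymp\varrho$, $K=O(1)$ and $\log|\mathcal P|\ge k/16$. Whenever $\varrho\le c(k/T)^{1/4}$, Theorem 3.1 gives

$$\mathcal R_T\ge c\big(T\varrho^2+\varrho\sqrt{kT}\big)-C.$$

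The following choices satisfy this condition and keep the packing inside the class:

- *Periods and switches:* $\varrho=c(k/T)^{1/4}$.
- *Path length:* $k=\lceil V^{4/5}T^{1/5}\rceil$ and $\varrho=cV/k$.
- *Hölder:* $\varrho=ck^{-\alpha}$, with either $k=\lceil T^{1/(4\alpha+1)}\rceil$ or $k=T$.
- *Variance:* $k=T$ and $\varrho=c\sigma$.

Substitution gives the entries of Table 1. ∎

### D.3 Proof of Corollary 4.3

Suppose the entropy condition holds. Apply Theorem 3.3 with a $T^{-\delta}$-cover, together with $0$, as the class, and with $\sigma=T^{-\delta}$. By (D.1), the regret is $\tilde O(T^{2/3}+T^{1-\delta/2})$.

Suppose instead that it fails. Then for every small $\delta>0$ there are infinitely many $T$ with $H_T(\varepsilon)>T^{1-\delta}$, where $\varepsilon=T^{-\delta}$. A maximal $\varepsilon$-separated subset of $\mathcal B_T$ is an $\varepsilon$-cover, so its log-size exceeds $T^{1-\delta}$. It is also an $(\varepsilon,2/\varepsilon)$-packing.

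Multiply this subset by $\lambda=cT^{-\delta/4}$. The result is a $(\lambda\varepsilon,K)$-packing in $\mathcal B_T$, with $K=2/\varepsilon$ and $K^4T(\lambda\varepsilon)^4=16c^4T^{1-\delta}$. For small $c$, Theorem 3.1 applies and gives $\mathcal R_T\ge cT^{1-9\delta}-C$. Since $\delta$ can be arbitrarily small, no bound of the form $T^{1-\Omega(1)}$ holds. ∎
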